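\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\eps}{\varepsilon}
\date{}

\begin{document}
\begin{center}
{\LARGE On the Set Where a Robust Posterior Is Efficient}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{3mm}\hrule\vspace{3mm}
{\small\noindent{\bf Abstract.}\\
This Note studies posteriors in which the log-likelihood is replaced by a fixed bounded criterion, continuous in the parameter. The model is a $d$-dimensional exponential family with unbounded sufficient statistic and a compact box of parameters. If the maximal bias under $\eps$-contamination is $O(\eps^\gamma)$, $1/2\le\gamma<1$, then the efficient Bernstein--von Mises theorem fails on a set of Hausdorff dimension at least $d+1-1/\gamma$. For one-parameter families and their products this bound is attained. In these models a robust, sequentially updated posterior can therefore be fully efficient at almost every parameter, but not at every parameter.}
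\vspace{4mm}\hrule

\section{Introduction}
\noindent A posterior distribution can be protected against outliers by replacing the log-likelihood with a sum $\sum_i m(\alpha,X_i)$ of bounded terms; see \cite{Han,CH,BHW} for posteriors of this form. Because the criterion is a sum, the posterior based on past data still serves as the prior for new data. The usual price is a loss of efficiency.

\noindent Cherfi \cite{Che} takes for $m$ the dual form of a $\phi$-divergence, which involves an auxiliary \emph{escort} parameter. He points out that the posterior can be updated sequentially (Remark 1 there), and that it is efficient when the escort equals the true parameter (Remark 3 there). The study of robustness is left open. With a fixed escort, efficiency is thus guaranteed at one point. With an escort estimated from the whole sample, the sequential update is lost. We ask how far that one point can be enlarged when the criterion is fixed and robust, but otherwise arbitrary.

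\noindent Earlier work suggests that there is little room. Minimum disparity methods \cite{Ber,Lin} are robust and efficient, and so are the disparity posteriors of Hooker and Vidyashankar \cite{HV}. These are not additive, and it is conjectured in \cite[Section 3]{HV} that no additive disparity has both properties. For dual divergence estimators, Toma and Broniatowski \cite{TB} show that the true value of the escort gives the influence function of maximum likelihood. The robustness theory of additive posteriors \cite{GB,MAR} is based on the score $\partial m/\partial\alpha$, and a bounded score is inefficient when the likelihood score is unbounded. Optimal compromises, in which some efficiency is given up, are found in \cite{Ham,MZ} and recently in \cite{RBGB}. Lower bounds on the bias are given in \cite{HS}.

\noindent We show that the answer changes when $m$ is only required to be bounded and continuous in $\alpha$. Consider a one-parameter exponential family with unbounded sufficient statistic, or a product of $d$ such families, on a compact box. Then full efficiency can hold \emph{almost everywhere}, with a bias that exceeds the order $\eps$ by an arbitrarily slowly growing factor. The exceptional set is never empty. For a bias of order $\eps^\gamma$, $1/2\le\gamma<1$, its smallest possible Hausdorff dimension is exactly
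\[
d+1-\frac1\gamma .
\]
In these models, the analogue for bounded criteria of the conjecture in \cite{HV} is therefore true if efficiency is required everywhere, and false if a null set is excused. We know of no earlier example of this kind, and of no earlier bound relating the bias to the size of the exceptional set.

\noindent Section \ref{est} gives the definitions and the construction. The results are stated in Section \ref{asy} and their limits are discussed in Section \ref{con}. Proofs are collected in Section \ref{pro}.

\section{Estimation}\label{est}
\subsection{Background on Bayes-type estimators}
\noindent Throughout, $\PP_\theta$ has the density
\[
p_\theta(x)=\exp\{\theta^\top x-A(\theta)\},\qquad \theta\in\Theta:=[0,1]^d,
\]
with respect to a $\sigma$-finite measure $\lambda$ on $\R^d$. We assume that $A$ is finite on a neighborhood of $\Theta$ and that the information matrix $I_\theta=A''(\theta)$ is nonsingular. Any compact box interior to the natural parameter space reduces to this case by rescaling and tilting. The prior density $\pi$ is continuous and positive on $\Theta$. We write $Pf=\int f\dd P$, and $\PP_n$ for the empirical measure of $X_1,\dots,X_n$.

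\noindent A \emph{criterion} is a bounded Borel function $m:\Theta\times\R^d\to\R$ such that $m(\cdot,x)$ is continuous for every $x$. It does not depend on $n$. With $m_\alpha=m(\alpha,\cdot)$, its posterior and its Bayes-type estimator are
\[
\Pi_n(\mathrm{d}\alpha)\propto\exp\{n\PP_nm_\alpha\}\,\pi(\alpha)\dd\alpha,
\qquad
\widehat\alpha_n^*=\int\alpha\,\Pi_n(\mathrm{d}\alpha).
\]
Adding a function of $x$ to $m$ does not change $\Pi_n$. Up to this normalization, boundedness says that one observation can change the posterior density only by a bounded factor. The absolute and Huber losses give examples. So does the dual criterion of \cite{BK,Che} with a fixed escort $\vartheta$,
\[
h(\vartheta,\alpha,x)=\PP_\vartheta\,\phi'\Big(\frac{p_\vartheta}{p_\alpha}\Big)-\big[r\phi'(r)-\phi(r)\big],
\qquad r=\frac{p_\vartheta(x)}{p_\alpha(x)},
\]
when $\phi'$ and $r\phi'-\phi$ are bounded and continuous, as for $\phi(r)=(r-1)^2/(r+1)$.

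\subsection{Efficiency and bias}
\noindent For $\theta$ interior to $\Theta$, let
\[
\Delta_n:=\theta+I_\theta^{-1}\big(\overline X_n-A'(\theta)\big)
\]
be the efficient centering, and let $p_n^*$ be the posterior density of $t=\sqrt n(\alpha-\Delta_n)$. Denote by $g_S$ the density of $\mathcal N(0,S^{-1})$. We call $\theta$ an \emph{efficient point} of $m$ if, for some positive definite $S=S(\theta)$,
\begin{equation}\label{bvm}
\int|p_n^*(t)-g_S(t)|\dd t\longrightarrow0\quad\text{in $\PP_\theta$-probability}.
\end{equation}
This is the normal approximation of \cite[Theorem 1]{Che} with an efficient center. The \emph{exceptional set} $\Ex(m)$ consists of all the other points of $\Theta$.

\noindent Let $\mathbb Q_x$ be the point mass at $x$, and let $0<\eps\le1/2$. The \emph{maximal bias} $\bias_m(\eps)$ is the infimum of the numbers $b$ with the following property. For every $\theta\in\Theta$ and every $x$ in the support of $\lambda$, we have $\Pi_n(|\alpha-\theta|>b)\to0$ in probability under sampling from $(1-\eps)\PP_\theta+\eps\mathbb Q_x$.

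\subsection{A singular correction of the likelihood}\label{cons}
\noindent Let $d=1$. Here and below, $C$ denotes a finite constant that may change from line to line. Split the observation into bounded layers:
\[
x=\sum_{k\ge1}\psi_k(x),\qquad \psi_k(x):=\mathrm{sign}(x)\min\{(|x|-k+1)_+,1\}.
\]
Choose $\rho>0$ with $\sup_\theta\PP_\theta e^{4\rho|x|}<\infty$. Then $(\PP_\theta\psi_k^2)^{1/2}\le Ce^{-2\rho k}$ on $\Theta$. Put
\[
a_k:=ae^{-\rho k},\qquad T_k:=a_k\tanh-\,\psi_k,\qquad \tau_k(\beta):=\PP_\beta T_k .
\]
We have $\tau_k'(\beta)=a_k\mathrm{Cov}_\beta(\tanh X,X)-\mathrm{Cov}_\beta(\psi_k(X),X)$, and the first covariance is positive and continuous in $\beta$. Hence we can fix $a$ so large that, for some $c_0>0$ and all $k$,
\begin{equation}\label{slopes}
A''\ge c_0,\qquad c_0a_k\le\tau_k'\le Ca_k,\qquad|\tau_k|\le Ca_k\qquad\text{on }\Theta .
\end{equation}
Let $(\delta_k)$ be a summable sequence of reciprocals of positive integers, and let $w_k:=e^{-\rho k}\delta_k$. Fix a nonatomic probability measure carried by a compact subset of $[0,1]$ of Hausdorff dimension zero. Define $\mu_k$ by placing a rescaled copy of it, of mass $\delta_k$, on each interval $[j\delta_k,j\delta_k+w_k]$, $0\le j<1/\delta_k$. The proposed criterion is
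\begin{equation}\label{crit}
m(\alpha,x):=\log p_\alpha(x)+\sum_{k\ge1}\int_0^\alpha\big(T_k(x)-\tau_k(\beta)\big)\,\mu_k(\mathrm{d}\beta).
\end{equation}
The distribution function $F_k$ of $\mu_k$ is continuous and $|F_k(\alpha)-\alpha|\le\delta_k$ on $[0,1]$. Moreover,
\begin{equation}\label{crit2}
m(\alpha,x)=\sum_{k\ge1}\big(\alpha-F_k(\alpha)\big)\psi_k(x)+\tanh(x)\sum_{k\ge1}a_kF_k(\alpha)+v(\alpha)
\end{equation}
with $v$ continuous. So $m$ is bounded and jointly continuous.

\noindent Formula (\ref{crit2}) shows that the correction cancels the unbounded part of the likelihood. Formula (\ref{crit}) shows that it does so on a null set of parameters. Keeping a function small while prescribing its derivative almost everywhere is an idea of Lusin; see \cite{Alb}. Each integral in (\ref{crit}) is a proper scoring rule of Savage's form \cite{Sav}. The term $a_k\tanh$ is there to make $\tau_k$ increasing, which preserves Fisher consistency.

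\section{Asymptotic properties}\label{asy}
\noindent We use two further conditions on the model.
\begin{enumerate}
\item[(R.1)] The support of $\lambda$ is unbounded.
\item[(R.2)] $\lambda$ is a product of $d$ measures on $\R$.
\end{enumerate}
\begin{remark}{\rm
If (R.1) fails, the log-likelihood is itself bounded on the support. Condition (R.2) is void when $d=1$. Both conditions hold for the normal mean, normal variance, Poisson and exponential models, written in terms of their sufficient statistics, and for $\mathcal N(\theta,I)$ in any dimension.}
\end{remark}

\noindent The first theorem is the lower bound. We write $\mathcal H^\kappa$ for $\kappa$-dimensional Hausdorff measure.
\begin{theorem}\label{lower}{\rm
Assume (R.1). Let $m$ be any criterion and let $O$ be any nonempty open subset of $\Theta$.
\begin{enumerate}
\item[(a)] We have $\mathcal H^{d-1}(\Ex(m)\cap O)>0$.
\item[(b)] If $\bias_m(\eps)=O(\eps^\gamma)$ with $1/2<\gamma<1$, then $\mathcal H^{d+1-1/\gamma}(\Ex(m)\cap O)>0$.
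\item[(c)] If $\bias_m(\eps)=O(\eps)$, then $\Ex(m)=\Theta$.
\end{enumerate}}
\end{theorem}
Part (c) is a version, without differentiability, of the classical conflict between efficiency and bounded influence \cite{Ham,HS}. The next theorem shows that none of the three parts can be improved in the exponent.

\begin{theorem}\label{upper}{\rm
Assume (R.2). Let $b(0)=0$ and, for $0<\eps\le1$, let either
\begin{itemize}
\item[(i)] $b(\eps)=\eps^\gamma$ with $1/2\le\gamma<1$, or
\item[(ii)] $b(\eps)=\eps\,\omega(\eps)$, where $\omega\ge1$ and $\omega(\eps)\to\infty$ as $\eps\to0$.
\end{itemize}
There exist a jointly continuous criterion $m$, a constant $C$ and a Lebesgue null set $E\subset\Theta$, with $\dim_HE\le d+1-1/\gamma$ in case (i), such that the following hold.
\begin{enumerate}
\item[(a)] $\bias_m(\eps)\le Cb(\eps)$. Moreover, for \emph{every} $\theta\in\Theta$, $n\ge1$ and $\eps\in[0,1]$,
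\[
\EE_\theta\sup\int|\alpha-\theta|^2\,\widetilde\Pi_n(\mathrm{d}\alpha)\le C\Big(\frac1n+b(\eps)^2\Big).
\]
The supremum is over the posteriors $\widetilde\Pi_n$ obtained by replacing at most $\eps n$ observations with arbitrary values.
\item[(b)] Every $\theta\in\Theta\setminus E$ is an efficient point, with $S=I_\theta$. Under $\PP_\theta$ we have $\sqrt n(\widehat\alpha_n^*-\Delta_n)\to0$ in probability, and hence
\[
\sqrt n\,(\widehat\alpha_n^*-\theta)\overset{d}{\longrightarrow}\mathcal N(0,I_\theta^{-1}).
\]
\end{enumerate}}
\end{theorem}

\begin{corollary}{\rm
Under (R.1) and (R.2), for $1/2\le\gamma<1$,
\[
\min\big\{\dim_H\Ex(m):\ m\text{ a criterion with }\bias_m(\eps)=O(\eps^\gamma)\big\}=d+1-\frac1\gamma .
\]}
\end{corollary}

\begin{remark}{\rm
For the mean of a univariate normal law, a bias of order $\eps^{1/2}$ is compatible with an exceptional set of dimension $0$. A bias of order $\eps^{2/3}$ requires dimension $1/2$. A bias of order $\eps\log\log(1/\eps)$ requires dimension $1$, but still allows measure zero. A bias of order $\eps$ leaves no efficient point.}
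\end{remark}

\begin{remark}{\rm
The set $E$ has prior probability zero. Outside $E$, the posterior has the same normal approximation as the ordinary Bayes posterior, so its credible intervals need no sandwich correction. On $E$ it still contracts at the rate $n^{-1/2}$, by Theorem \ref{upper}(a).}
\end{remark}

\section{Concluding remarks}\label{con}
\noindent Under (R.1) and (R.2), the single efficient point provided by a fixed escort can be enlarged to a set of full measure, while robustness and sequential updating are kept. The bias exponent determines how small the remaining set can be. The criterion (\ref{crit}) is designed to locate this limit. Its efficiency is pointwise in $\theta$, the constants depend on the model and on $d$, and we make no claim about its merits at moderate sample sizes.

\noindent Theorem \ref{lower} concerns the normal approximation of the whole posterior, for a fixed bounded criterion on the original parameter space. It does not address the efficiency of a point estimator when (\ref{bvm}) fails. Nor does it cover criteria that depend on $n$, on a pilot estimate or on additional parameters. Finally, Theorem \ref{lower} does not need (R.2), and we do not know whether it is sharp without that condition.

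\section{Proofs}\label{pro}
\noindent We write $B(\theta,\delta)$ for an open ball. Cubes have sides parallel to the axes, and $|Q|$ is the side length of $Q$.

\noindent Under sampling from any law $P$, a criterion satisfies $\sup_\alpha|\PP_nm_\alpha-Pm_\alpha|\to0$ almost surely \cite[Example 19.8]{vdV}. Since $\alpha\mapsto Pm_\alpha$ is continuous and $\pi$ is positive,
\begin{equation}\label{conc}
\Pi_n(U)\to1\ \text{ a.s. for every neighborhood $U$ of }\ \arg\max_\alpha Pm_\alpha .
\end{equation}

\subsection{Proof of Theorem \ref{lower}}
\noindent Put $s=0$ in case (a) and $s=2-1/\gamma$ in cases (b) and (c), where $\gamma=1$ in case (c). Put $\kappa=d-1+s$.

\noindent We may assume that $O$ is an open cube whose closure is interior to $\Theta$, with center $\theta_*$ and small diameter $\eta$. Let $\nu$ be the measure with $\lambda$-density $\underline p=\min_{\theta\in\overline O}p_\theta$. It is equivalent to $\lambda$, and $\nu\le\PP_\theta$ for $\theta\in O$. Let $\|\cdot\|$ be the norm of $H=L^2(\nu)$. The map $\alpha\mapsto m_\alpha\in H$ is continuous. For $\theta,\alpha\in O$,
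\[
(p_\theta-p_\alpha)^2/\underline p\le C|\theta-\alpha|^2(1+|x|)^2e^{3\eta|x|}p_{\theta_*}.
\]
For $\eta$ small the right side is $\lambda$-integrable, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
|(\PP_\theta-\PP_\alpha)f|\le C|\theta-\alpha|\,\|f\|,\qquad\theta,\alpha\in O.
\end{equation}
Also, the second derivatives of $\theta\mapsto\PP_\theta m_\alpha$ are bounded on $\Theta$, uniformly in $\alpha$.

\noindent Define the bounded continuous function $D(\theta,\alpha):=\PP_\theta(m_\theta-m_\alpha)$. In cases (b) and (c), apply (\ref{conc}) with contamination $\eps=z/(1+z)$, where $0<z\le1$. For every $\theta\in\Theta$ and $x$ in the support of $\lambda$, it yields a point
\begin{equation}\label{az}
\alpha_z\in\arg\max_\alpha\{z\,m(\alpha,x)-D(\theta,\alpha)\},\qquad|\alpha_z-\theta|\le Cz^\gamma .
\end{equation}
We shall use the Fisher consistency property
\begin{equation}\label{P}
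D(\theta,\alpha)\ge0\qquad\text{for all }\theta\in O,\ \alpha\in\Theta .
\end{equation}
In cases (b) and (c) it follows from (\ref{az}) by letting $z\to0$. In case (a) we argue by contradiction and may assume that almost every point of $O$ is efficient. At an efficient point $\theta$ the posterior concentrates at $\theta$, so $D(\theta,\cdot)\ge0$ by (\ref{conc}). Then (\ref{P}) follows by continuity.

\noindent The proof rests on three lemmas, which are proved afterwards. The first says that efficiency determines an approximate derivative of the criterion.
\begin{lemma}\label{L1}{\rm
Let $\theta\in O$ be efficient with matrix $S$, and put $\ell_\theta(x):=SI_\theta^{-1}(x-A'(\theta))$. Then, as $\delta\to0$,
\[
\delta^{-1}\big\|m_{\theta+\delta u}-m_\theta-\delta u^\top\ell_\theta\big\|\longrightarrow0
\]
in Lebesgue measure on $\{|u|<1\}$.}
\end{lemma}
By (R.1), $\ell_\theta$ is not $\nu$-essentially bounded.

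\noindent Let $G_N$ be the set of $\theta\in O$ at distance at least $1/N$ from $\partial O$ such that, for every $0<\delta\le1/N$,
\begin{equation}\label{GN}
\mathrm{Leb}\{\alpha\in B(\theta,\delta):\|m_\alpha-m_\theta\|>N\delta\}\le2^{-d-2}\,\mathrm{Leb}\,B(\theta,\delta).
\end{equation}
The set $G_N$ is closed, by continuity and Fatou's lemma. By Lemma \ref{L1}, every efficient point of $O$ lies in some $G_N$.

\begin{lemma}\label{L2}{\rm
There is a constant $C_N$ such that, for $\theta,\theta'\in G_N$, $\alpha\in\Theta$ and $x$ in the support of $\lambda$,
\begin{align}
\|m_\theta-m_{\theta'}\|&\le C_N|\theta-\theta'|,\label{lip}\\
D(\theta,\alpha)&\le C_N|\alpha-\theta|^2,\label{quad}\\
m(\alpha,x)-m(\theta,x)&\le C_N|\alpha-\theta|^s.\label{hol}
\end{align}}
\end{lemma}

\begin{lemma}\label{L3}{\rm
Suppose that $s<1$ and that almost every point of $O$ is efficient. If $Q\subset O$ is an open cube and countably many cubes $Q_i$ cover $Q\setminus G_N$, then $\sum_i|Q_i|^\kappa\ge|Q|^\kappa$.}
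\end{lemma}

\noindent\emph{Parts (a) and (b).} We pass from Lemma \ref{L3} to the intersection over $N$ by a large intersection argument in the manner of \cite{Fal}. Suppose that $\mathcal H^\kappa(\Ex(m)\cap O)=0$. Then almost every point of $O$ is efficient. Dyadic cubes are taken half-open. Fix a dyadic cube $R_0$ with closure in $O$. Cover $\Ex(m)\cap O$ by disjoint dyadic cubes $Q_i$ with $\sum_i|Q_i|^\kappa<|R_0|^\kappa$; this family is empty if $\kappa=0$. Call a dyadic cube $R$ \emph{light} if it is contained in no $Q_i$ and
\[
\sum_{Q_i\subset R}|Q_i|^\kappa<|R|^\kappa .
\]
The cube $R_0$ is light.

\noindent We claim that, for every $N$, a light cube $R\subset O$ contains a light cube whose closure lies in $U:=\mathrm{int}\,R\setminus G_N$. Partition the open set $U$ into the maximal dyadic cubes $R'$ with closure in $U$, and suppose that none is light. Cover $U$ by the $Q_i$ that contain some $R'$, together with the $R'$ that lie in no $Q_i$. The cubes of the first kind lie in $R$. A cube of the second kind satisfies $|R'|^\kappa\le\sum_{Q_i\subset R'}|Q_i|^\kappa$. No $Q_i$ is counted twice, so the $\kappa$-sum of this cover is at most $\sum_{Q_i\subset R}|Q_i|^\kappa<|R|^\kappa$. This contradicts Lemma \ref{L3} and proves the claim.

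\noindent We obtain light cubes $R_N$ with $\overline{R_N}\subset\mathrm{int}\,R_{N-1}\setminus G_N$ for all $N\ge1$. Their common point lies in no $G_N$. It therefore belongs to $\Ex(m)\cap O$, and so to some $Q_i$. But then $R_N\subset Q_i$ for large $N$, a contradiction.

\medskip\noindent\emph{Part (c).} Suppose that $\theta$ is efficient, and choose $O$ containing it. Then $\theta\in G_N$ for some $N$. By (\ref{hol}) with $s=1$, we have $\delta^{-1}(m_{\theta+\delta u}-m_\theta)\le C_N$ $\nu$-a.e.\ for $|u|<1$ and small $\delta$. Lemma \ref{L1} gives $u^\top\ell_\theta\le C_N$ $\nu$-a.e.\ for almost every such $u$. Thus $\ell_\theta$ is essentially bounded, contrary to (R.1). \hfill$\square$

\subsection*{Proof of Lemma \ref{L1}}
\noindent Put $f_\alpha=m_\alpha-(\alpha-\theta)^\top\ell_\theta$ and $Z_n=\sqrt n(\Delta_n-\theta)$. Then $Z_n=O_P(1)$ and $SZ_n=\sqrt n\,\PP_n\ell_\theta$. Let $q_n$ be the posterior density of $u=\sqrt n(\alpha-\theta)$. On the unit ball, $g_S(u-Z_n)$ is bounded away from zero in probability. So (\ref{bvm}) implies that $\log q_n(u)-\log g_S(u-Z_n)\to0$ in measure, jointly in $u$ and the sample.

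\noindent Subtract this relation at two points $u,u'$, and use the continuity of $\pi$. With $Y_n=f_{\theta+u/\sqrt n}-f_{\theta+u'/\sqrt n}$, we get
\begin{equation}\label{deg}
\sum_{i=1}^nY_n(X_i)\longrightarrow\tfrac12\big(u'^\top Su'-u^\top Su\big)
\end{equation}
in measure, jointly in $(u,u')$ and the sample. Every subsequence thus has a further subsequence along which (\ref{deg}) holds in probability for almost every $(u,u')$. Fix such a subsequence and such a pair.

\noindent Let $W_n=Y_n(X)-Y_n(X')$, where $X,X'$ are independent with law $\PP_\theta$. Let $\Sigma_n$ be the sum of $n$ independent copies of $W_n$, and let $v_n=\EE\Sigma_n^2=2n\mathrm{Var}_\theta Y_n$. By (\ref{deg}), $\Sigma_n\to0$ in probability. We have $|W_n|\le L+n^{-1/2}\zeta$, where $L=4\sup|m|$ and $\zeta\ge0$ is a fixed variable with a finite fourth moment. Hence $W_n^4\le4L^2W_n^2+16\zeta^4/n^2$, and
\[
\EE\Sigma_n^4\le3v_n^2+4L^2v_n+C/n .
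\]
The Paley--Zygmund inequality $P(\Sigma_n^2\ge v_n/2)\ge v_n^2/(4\EE\Sigma_n^4)$ now forces $v_n\to0$. Then $n\PP_\theta Y_n$ converges by (\ref{deg}), and so $n\|Y_n\|^2\le n\PP_\theta Y_n^2\to0$. It follows that $\sqrt n\|Y_n\|\to0$ in measure in $(u,u')$, along the full sequence.

\noindent Take $n=4^j$. By Fubini's theorem, there are $\eta_j\to0$ and $\alpha_j\in B(\theta,2^{-j})$ such that $\|f_\alpha-f_{\alpha_j}\|\le\eta_j2^{-j}$ on all but a fraction $\eta_j$ of that ball. For large $j$, the sets where this holds at levels $j$ and $j+1$ intersect. Hence $\|f_{\alpha_j}-f_{\alpha_{j+1}}\|=o(2^{-j})$. Since $f_{\alpha_j}\to f_\theta$ in $H$, summation gives $\|f_{\alpha_j}-f_\theta\|=o(2^{-j})$. The lemma follows on choosing $j$ with $\delta\le2^{-j}<2\delta$. \hfill$\square$

\subsection*{Proof of Lemma \ref{L2}}
\noindent Constants may depend on $N$.

\medskip\noindent\emph{Proof of (\ref{lip}).} Let $\delta=|\theta-\theta'|\le1/(2N)$. Apply (\ref{GN}) to $B(\theta,2\delta)$ and to $B(\theta',\delta)$. Each excluded set fills at most a quarter of $B(\theta',\delta)$. A point outside both gives $\|m_\theta-m_{\theta'}\|\le3N\delta$. For larger distances, use the boundedness of $m$.

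\medskip\noindent\emph{Proof of (\ref{quad}).} By (\ref{P}), for $\beta\in O$,
\[
w(\beta):=D(\beta,\theta)=\max_{\alpha\in\Theta}\PP_\beta(m_\alpha-m_\theta).
\]
The functions in the maximum have uniformly bounded second derivatives, so $w+C|\cdot|^2$ is convex on $O$. Let $\delta\le1/N$, and call $\beta\in B(\theta,\delta)$ good if $\|m_\beta-m_\theta\|\le N\delta$. At a good point, (\ref{P}) and (\ref{cs}) give
\[
w(\beta)\le D(\beta,\theta)+D(\theta,\beta)=(\PP_\beta-\PP_\theta)(m_\beta-m_\theta)\le C\delta^2 .
\]
For any $\beta\in B(\theta,\delta/2)$, the good points fill at least three quarters of $B(\beta,\delta/2)$. So $\beta$ is the midpoint of two good points, and convexity gives $w(\beta)\le C\delta^2$. Thus $w(\beta)\le C|\beta-\theta|^2$ for all $\beta$ within a distance of $\theta$ that depends only on $N$.

\noindent Now take $\alpha$ near $\theta$, and put $\beta=2\alpha-\theta$ and $f(y)=\PP_y(m_\theta-m_\alpha)$. Then $f(\alpha)\le0$ and $-f(\beta)\le w(\beta)$. Therefore
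\[
D(\theta,\alpha)=f(\theta)\le2f(\alpha)-f(\beta)+C|\alpha-\theta|^2\le C|\alpha-\theta|^2 .
\]
For the other values of $\alpha$, use the boundedness of $D$.

\medskip\noindent\emph{Proof of (\ref{hol}).} For $s=0$ this is the boundedness of $m$. Otherwise $\gamma>1/2$. Put $F(\alpha)=m(\alpha,x)-m(\theta,x)$ and take $\alpha_z$ from (\ref{az}). The optimality of $\alpha_{z/2}$, together with (\ref{P}) and (\ref{quad}), gives
\[
F(\alpha_z)-F(\alpha_{z/2})\le\frac2z\,D(\theta,\alpha_z)\le Cz^{2\gamma-1}.
\]
By continuity, $F(\alpha_z)\to0$ as $z\to0$. Summing over $z,z/2,z/4,\dots$ yields $F(\alpha_z)\le Cz^{2\gamma-1}$, with $C$ independent of $x$. By the optimality of $\alpha_z$, every $\alpha$ satisfies
\[
F(\alpha)\le F(\alpha_z)+\frac{D(\theta,\alpha)}z\le C\Big(z^{2\gamma-1}+\frac{|\alpha-\theta|^2}z\Big).
\]
For $\alpha\ne\theta$, take $z=\min\{1,|\alpha-\theta|^{1/\gamma}\}$. \hfill$\square$

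\subsection*{Proof of Lemma \ref{L3}}
\noindent We sum increments over the gaps of a closed set, a familiar device in the study of critical sets; compare \cite{Nor}. We use two standard facts on maps into a Hilbert space \cite[Chapters 1, 5 and 6]{BL}. A Lipschitz map on a subset of $\R^d$ has a Lipschitz extension to $\R^d$ (Kirszbraun). A Lipschitz map on $\R^d$ is differentiable almost everywhere, and on each line it is the integral of its derivative along that line.

\noindent Suppose that $\sum_i|Q_i|^\kappa<|Q|^\kappa$. After a slight enlargement we may assume that the $Q_i$ are open. Since $\kappa\le d$, we have $\sum_i|Q_i|^d<|Q|^d$. So the set $Y=Q\setminus\bigcup_iQ_i\subset G_N$ has positive measure.

\noindent By (\ref{lip}), the map $\theta\mapsto m_\theta$ on $Y$ has a Lipschitz extension $M:\R^d\to H$. Almost every $\theta\in Y$ is an efficient point, a density point of $Y$ and a point of differentiability of $M$. At such a point Lemma \ref{L1} gives
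\begin{equation}\label{der}
(\partial_1M(\theta),\dots,\partial_dM(\theta))^\top=\ell_\theta .
\end{equation}
Let $\mathcal A\subset H$ be the finite-dimensional space of affine functions of $x$, and let $\mathcal A_0=\mathcal A\cap L^\infty(\nu)$. Both are closed subspaces of $H$.

\noindent Fix $j$. Almost every line $\mathcal L$ parallel to the $j$th axis has two properties. First, $\partial_jM\in\mathcal A$ almost everywhere on $Y\cap\mathcal L$, by (\ref{der}). Second,
\[
\sum_{i:\,Q_i\cap\mathcal L\ne\emptyset}|Q_i|^s<\infty,
\]
because the integral of this sum over all such lines is $\sum_i|Q_i|^{d-1+s}$.

\noindent Take $\theta<\theta'$ in $Y\cap\mathcal L$, and let $(y_l,y_l')$ be the components of $[\theta,\theta']\setminus Y$. Their endpoints lie in $Y$. Each component is a union of intervals $Q_i\cap\mathcal L$, and no such interval meets two components. Since $0\le s\le1$, it follows that $\sum_l|y_l'-y_l|^s<\infty$. Now
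\[
\int_{Y\cap[\theta,\theta']}\partial_jM=m_{\theta'}-m_\theta-\sum_l\big(m_{y_l'}-m_{y_l}\big).
\]
By (\ref{hol}), applied at both ends of each component, the series converges in $L^\infty(\nu)$. The left side lies in $\mathcal A$, and therefore in $\mathcal A_0$.

\noindent Divide by $|\theta'-\theta|$ and let $\theta'\to\theta$ within $Y\cap\mathcal L$. The Lebesgue differentiation theorem gives $\partial_jM\in\mathcal A_0$ almost everywhere on $Y\cap\mathcal L$. By Fubini's theorem this holds almost everywhere on $Y$, for every $j$. Then (\ref{der}) shows that $\ell_\theta$ is essentially bounded at some efficient point, contrary to (R.1). \hfill$\square$

\subsection{Proof of Theorem \ref{upper}}
\noindent First let $d=1$, and let $m$ be given by (\ref{crit}). Define
\[
\Lambda_K:=\sum_{k>K}\delta_k,\qquad b_0(\eps):=\inf_{K\ge1}\Big\{\eps e^{\rho K}+\sqrt{\eps\Lambda_K}\Big\}.
\]
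For $\theta\in\Theta$ and a probability measure $P$ with finite mean, put
\[
\xi(P):=|(P-\PP_\theta)x|+|(P-\PP_\theta)\tanh|+\sum_{k\ge1}a_k^{-1}|(P-\PP_\theta)\psi_k| .
\]
Then $|PT_k-\tau_k(\theta)|\le a_k\xi(P)$ for all $k$. Since $\sum_ke^{-2\rho k}/a_k<\infty$, Minkowski's inequality gives
\begin{equation}\label{xi}
\sup_\theta\EE_\theta\,\xi(\PP_n)^2\le C/n .
\end{equation}

\begin{lemma}\label{L4}{\rm
There is a constant $C_1$ with the following property. Let $P,\widetilde P$ be probability measures such that $|(\widetilde P-P)f|\le2\eps\sup|f|$ for all bounded Borel $f$, and let $r>C_1(\xi(P)+b_0(\eps))$. If $\alpha\in\Theta$, $\alpha\ge\theta+4r$ and $\alpha'\in[\theta+r,\theta+2r]$, then
\[
\widetilde P(m_\alpha-m_{\alpha'})\le-c_0(\alpha-\theta)^2/16 .
\]
The symmetric statement holds to the left of $\theta$.}
\end{lemma}

\noindent\emph{Step 1: choice of the meshes.} We choose $(\delta_k)$ so that $b_0\le Cb$. In case (i), put $s=2-1/\gamma$.

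\noindent If $\gamma=1/2$, take $\delta_k=k^{-2}$ and $K=1$.

\noindent If $1/2<\gamma<1$, take $\delta_k=1/\lceil e^{\rho ks/(1-s)}\rceil$. Let $K$ be the least positive integer with $e^{\rho K}\ge\eps^{\gamma-1}$. Then $\eps e^{\rho K}\le e^\rho\eps^\gamma$. Since $s/(1-s)=(2\gamma-1)/(1-\gamma)$, we also have $\Lambda_K\le C\eps^{2\gamma-1}$.

\noindent In case (ii), choose $\eps_K\downarrow0$ such that $\omega\ge e^{\rho K}$ on $(0,\eps_K]$, and take $\delta_k\le2^{-k}\eps_k$. Let $K$ be the least positive integer with $\eps_K<\eps$. Then $\Lambda_K\le\eps$ and $e^{\rho K}\le e^\rho\omega(\eps)$.

\medskip\noindent\emph{Step 2: robustness.} Apply Lemma \ref{L4} with $P=\PP_\theta$ and $\widetilde P=(1-\eps)\PP_\theta+\eps\mathbb Q_x$. Every maximizer of $\widetilde Pm_\alpha$ lies within $4C_1b_0(\eps)$ of $\theta$. By (\ref{conc}), $\bias_m(\eps)\le Cb(\eps)$.

\noindent Next let $P=\PP_n$, let $\widetilde P$ be the empirical measure of a corrupted sample, and put
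\[
r=C_1\big(\xi(\PP_n)+b_0(\eps)\big)+n^{-1/2}.
\]
Suppose that $|\alpha-\theta|\ge4r$. Bound the normalizing constant of $\widetilde\Pi_n$ from below by the integral over the points $\alpha'$ of Lemma \ref{L4}. They form an interval of length $r\ge n^{-1/2}$ in $\Theta$. So the posterior density at $\alpha$ is at most $C\sqrt n\exp\{-c_0n(\alpha-\theta)^2/16\}$, and
\[
\int(\alpha-\theta)^2\,\widetilde\Pi_n(\mathrm{d}\alpha)\le16r^2+C/n .
\]
The right side depends only on the uncorrupted sample. Now (\ref{xi}) gives (a).

\medskip\noindent\emph{Step 3: the exceptional set.} Let $V_k$ be the set of points of $\Theta$ within distance $k^2w_k$ of $\mathrm{supp}\,\mu_k$, and put
\[
E:=\{0,1\}\cup\bigcup_k\mathrm{supp}\,\mu_k\cup\limsup_kV_k .
\]
The supports have dimension zero. The set $V_k$ is covered by $1/\delta_k$ intervals of length $3k^2w_k$. Since $\sum_kk^2e^{-\rho k}<\infty$, the set $E$ is null. In case (i),
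\[
\sum_k\delta_k^{-1}\big(3k^2e^{-\rho k}\delta_k\big)^{s'}<\infty\qquad\text{for every }s'\in(s,1),
\]
so that $\dim_HE\le s=2-1/\gamma$.

\noindent Let $\mu=\sum_ka_k\mu_k$ and $\theta\in\Theta\setminus E$. We claim that
\begin{equation}\label{flat}
\mu([\theta-y,\theta+y])=o(y)\qquad\text{as }y\downarrow0 .
\end{equation}
For each $k$, the term $a_k\mu_k([\theta-y,\theta+y])/y$ vanishes for small $y$. For all large $k$ we have $\theta\notin V_k$, so the term vanishes unless $y>k^2w_k$. In that case it is at most $a_k(2y+2\delta_k)/y\le2a_k+2a/k^2$. Dominated convergence proves (\ref{flat}).

\medskip\noindent\emph{Step 4: efficiency.} Let $\theta\in\Theta\setminus E$. By (\ref{slopes}) and (\ref{crit}), for $|\alpha-\theta|\le y$,
\[
\Big|n\PP_n\Big(m_\alpha-m_\theta-\log\frac{p_\alpha}{p_\theta}\Big)\Big|\le n\big(\xi(\PP_n)+Cy\big)\,\mu([\theta-y,\theta+y]).
\]
Take $y=L/\sqrt n$ with $L$ fixed. The right side is $o_P(1)$ by (\ref{xi}) and (\ref{flat}). With $Z_n=\sqrt n(\Delta_n-\theta)$, a Taylor expansion of $A$ then gives
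\begin{equation}\label{lan}
\sup_{|u|\le L}\Big|n\PP_n\big(m_{\theta+u/\sqrt n}-m_\theta\big)-u^\top I_\theta Z_n+\tfrac12u^\top I_\theta u\Big|\overset{P}{\longrightarrow}0 .
\end{equation}
Let $q_n$ be the posterior density of $u=\sqrt n(\alpha-\theta)$. Condition both $q_n$ and $g_{I_\theta}(\cdot-Z_n)$ on $\{|u|\le L\}$. By (\ref{lan}) and the continuity of $\pi$, the ratio of the conditioned densities tends to $1$ uniformly, in probability.

\noindent The second moments of $q_n$ and $g_{I_\theta}(\cdot-Z_n)$ are bounded in expectation; for $q_n$ this is (a) with $\eps=0$. So, for $L\ge1$, the integral of $1+|u|$ over $\{|u|>L\}$ against either density has expectation at most $C/L$. Letting $n\to\infty$ and then $L\to\infty$, we obtain
\[
\int(1+|u|)\,\big|q_n(u)-g_{I_\theta}(u-Z_n)\big|\dd u\overset{P}{\longrightarrow}0 .
\]
This gives (\ref{bvm}) and $\sqrt n(\widehat\alpha_n^*-\theta)-Z_n\to0$ in probability. The central limit theorem for $Z_n$ completes (b).

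\medskip\noindent\emph{Step 5: products.} Under (R.2) the coordinates of $X$ are independent, and the $j$th follows a one-parameter family with parameter $\theta_j$. Let $m^{(j)}$ and $E^{(j)}$ be the objects built above for that family. Put
\[
m(\alpha,x)=\sum_{j=1}^dm^{(j)}(\alpha_j,x_j),\qquad E=\bigcup_{j=1}^d\{\theta\in\Theta:\theta_j\in E^{(j)}\}.
\]
Then $E$ is null, and $\dim_HE\le d-1+s$ in case (i). The posterior is at most $\max\pi/\min\pi$ times the product of the one-dimensional posteriors with uniform priors, so (a) carries over. For $\theta\notin E$, the expansion (\ref{lan}) follows by summing over $j$, and the rest of Step 4 applies unchanged. \hfill$\square$

\subsection*{Proof of Lemma \ref{L4}}
\noindent Choose $K$ with $r>C_1\big(\xi(P)+\eps e^{\rho K}+\sqrt{\eps\Lambda_K}\big)$. Put $J=[\alpha',\alpha]$ and $\mu=\sum_ka_k\mu_k$. If $C_1\ge2/c_0$, then (\ref{slopes}) gives, for $\beta\in J$,
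\[
Px-A'(\beta)\le-\tfrac{c_0}2(\beta-\theta),\qquad PT_k-\tau_k(\beta)\le-\tfrac{c_0}2\,a_kr .
\]
By (\ref{crit}),
\begin{equation}\label{drift}
P(m_\alpha-m_{\alpha'})\le-\frac{c_0}2\int_J(\beta-\theta)\dd\beta-\frac{c_0r}2\,\mu(J).
\end{equation}
By (\ref{crit2}), the function $m_\alpha-m_{\alpha'}$ differs from a constant by at most
\[
K|J|+\sum_{k\le K}\mu_k(J)+2\Lambda_K+\mu(J)\le Ce^{\rho K}\big(|J|+\mu(J)\big)+2\Lambda_K .
\]
For $C_1$ large it follows that
\[
(\widetilde P-P)(m_\alpha-m_{\alpha'})\le\frac{c_0r}4\big(|J|+\mu(J)\big)+\frac{4r^2}{C_1^2}.
\]
Add this to (\ref{drift}). The integral $\int_J(\beta-\theta)\dd\beta$ is at least $r|J|$ and at least $\frac38(\alpha-\theta)^2$, and $r\le(\alpha-\theta)/4$. Therefore
\[
\widetilde P(m_\alpha-m_{\alpha'})\le-\Big(\frac{3c_0}{32}-\frac1{4C_1^2}\Big)(\alpha-\theta)^2 .
\]
This proves the lemma once $C_1^2\ge8/c_0$. The argument to the left of $\theta$ is the same. \hfill$\square$

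\end{document}
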